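# The exact cost of simplifying volume routing in robust network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volume routing sends each demand along one routing template up to a threshold, and along a second template beyond it. Its tractable simplification fixes each threshold at the minimum demand. Poss proved that this simplification is lossless when each demand takes only two values on the vertices of the uncertainty polytope, as it does on the Bertsimas–Sim polytope with upward deviations and an integer budget. We determine how far this theorem extends, for directed networks with non-negative costs and non-constant demands. For every compact convex uncertainty set, we give a formula for the worst-case loss over all networks, and we characterize the sets with no loss. For the above polytope with a fractional budget, the cost ratio is at most $(1+\sqrt2)/2$, and this is attained. Moreover, optimal volume routing is NP-hard for every fixed rational non-integer budget above one. Finally, on half-integral polytopes in the unit cube, the simplification is a 2-approximation, and any smaller constant is NP-hard to achieve.

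**Keywords:** Robust optimization; Network design; Volume routing; Budgeted uncertainty; Hardness of approximation.

## 1 Introduction

In robust network design, capacities are bought before the demands are known, and they must accommodate every demand vector in an uncertainty set. Their cost depends on how the routing may react to the demands. Dynamic routing reacts arbitrarily and is intractable [7], even approximately [1]. Static routing [4] and affine routing [12, 15] lead to compact linear programs, at a higher capacity cost.

Żotkiewicz and Ben-Ameur [19] propose volume routing, in which a commodity changes template when its own demand passes a threshold. They show that it is hard to optimize and introduce two polynomial simplifications. Poss [14] proves that the simplifications are affine routings. He also proves that they are at least as good as general volume routing when the vertices of the uncertainty polytope take two values in each coordinate. This covers the polytope of Bertsimas and Sim [6], provided that its budget is an integer. His result leaves open whether the hypothesis is necessary and what is lost without it.

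Related bounds concern other pairs of policies. In directed networks with $n$ commodities, static routing is within $O(\sqrt n)$ of dynamic routing [2]; see [3] for lower bounds on oblivious routing. Mattia and Poss [10] compare routing sets numerically under budgeted uncertainty. In general robust optimization, threshold policies are studied by Ben-Tal et al. [5] and by Thomä et al. [18]. The latter give an example in which such a policy beats affine policies by combining private resources with a shared one. Our star networks use the same idea. The lifting in Section 3.2 is that of Georghiou et al. [9]. Thomä et al. [17] show that its usual relaxation gains nothing over affine policies, and propose breakpoints that, for budgeted sets, include the fractional part of the budget.

In this paper, we compute the loss caused by simplifying volume routing. Section 2 gives the model and states the results. Section 3 compares optimal costs. Section 4 shows that the savings of general volume routing are hard to obtain, and Section 5 concludes.

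## 2 Robust network design

### 2.1 Problem formulation

Let $K$ be a set of $n$ commodities. A *network* consists of a directed graph $(V,A)$, costs $\kappa\in\mathbb R_+^A$, and, for each $k\in K$, a source $s(k)$ and a sink $t(k)$ reachable from it. An arc of cost zero is *free*. An *uncertainty set* is a compact convex set $\mathcal D\subset\mathbb R_+^K$. We put
$$l^k=\min_{d\in\mathcal D}d^k,\qquad u^k=\max_{d\in\mathcal D}d^k-l^k,$$
and **assume throughout that $u^k>0$ for all $k$**.

A routing $f$ assigns to each $d\in\mathcal D$ and $k\in K$ a non-negative $s(k)$–$t(k)$ flow $f^k(d)$ of value $d^k$. For a set $\mathcal F'$ of routings, problem $RND(\mathcal F')$ is
$$opt(\mathcal F')=\min\Big\{\kappa\cdot x \;:\; f\in\mathcal F',\ \sum_{k\in K}f^k(d)\le x\ \text{ for all } d\in\mathcal D\Big\}.$$

Products, minima and positive parts of vectors are taken componentwise, and a dot denotes the scalar product. We write each demand as $d=l+uz$ and define
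$$\hat{\mathcal D}=\{z: l+uz\in\mathcal D\},\qquad \mathcal T=\{z\ge0: z\le z'\text{ for some }z'\in\hat{\mathcal D}\}.$$
The set $\mathcal T\subseteq[0,1]^K$ is compact and convex, and it contains every unit vector $e^k$.

### 2.2 Routing frameworks

A *template* $y$ consists of a unit $s(k)$–$t(k)$ flow $y^k$ for each $k$. A *volume routing* has the form
$$f^k(d)=y^{1k}\min(d^k,H^k)+y^{2k}(d^k-H^k)^+$$
for two templates $y^1,y^2$ and thresholds $H\ge0$. The set of volume routings is $\mathcal F^{\mathtt V}$.

A threshold above $l^k+u^k$ can be lowered to that value. A threshold below $l^k$ can be raised to $l^k$ after replacing $y^{1k}$ by $(H^ky^{1k}+(l^k-H^k)y^{2k})/l^k$. Neither change affects $f$ on $\mathcal D$. Hence every volume routing can be written as
$$f^k(z)=y^{1k}\big(l^k+u^k\min(z^k,h^k)\big)+y^{2k}u^k(z^k-h^k)^+,\qquad h\in[0,1]^K. \tag{1}$$
From now on, "threshold" refers to $h$. Since (1) is non-decreasing in $z$, the capacity constraints hold on $\hat{\mathcal D}$ if and only if they hold on $\mathcal T$.

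The first simplification, $\mathcal F^{\mathtt{VS}}$, is the case $h=0$. When $l=0$, it is static routing. The second, $\mathcal F^{\mathtt{VG}}$, consists of the routings
$$f^k(z)=y^{1k}l^k(1-z^k)+y^{2k}(l^k+u^k)z^k.$$
Both can be optimized in polynomial time when $\mathcal D$ is given by linear inequalities [19], and $\mathcal F^{\mathtt{VS}}\subseteq\mathcal F^{\mathtt{VG}}$ [14, Theorem 2].

We study the quantity
$$\operatorname{gap}(\mathcal D)=\inf\{\rho: opt(\mathcal F^{\mathtt{VS}})\le\rho\; opt(\mathcal F^{\mathtt V})\text{ on every network}\}\ \ge 1.$$
In this notation, Theorem 3 of [14] shows that $\operatorname{gap}(\mathcal D)=1$ whenever $\hat{\mathcal D}$ is a 0/1 polytope.

Two families of sets will serve as test cases. For $\Gamma\ge1$, the *budgeted polytope* is
$$\mathcal D^\Gamma=\Big\{l+uz: z\in[0,1]^K,\ \sum_k z^k\le\Gamma\Big\}.$$
For $\lambda\ge1$, we call $\mathcal D$ *$\lambda$-separated* if every non-zero coordinate of every extreme point of $\hat{\mathcal D}$ is at least $1/\lambda$. The hypothesis of [14] is the case $\lambda=1$. Polytopes with vertices in $\{0,\frac12,1\}^K$ are 2-separated.

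### 2.3 Contributions of this paper

(a) For every uncertainty set, $\operatorname{gap}(\mathcal D)$ equals a geometric quantity that involves no network (Theorem 1). It equals one if and only if $\mathcal T$ is a 0/1 polytope (Theorem 2).

(b) Let $1<\Gamma<n$ have fractional part $\theta>0$, and let $l=\eta u$ for a scalar $\eta\ge0$. On $\mathcal D^\Gamma$, the supremum over networks of the fraction of $opt(\mathcal F^{\mathtt{VS}})$ saved by volume routing is exactly
$$\frac{\theta(1-\theta)}{(1+\eta)\Gamma}$$
(Theorem 3). For every fixed rational non-integer $\Gamma>1$, $RND(\mathcal F^{\mathtt V})$ is NP-hard on $\mathcal D^\Gamma$ (Theorem 5).

(c) The supremum of the gap is $\lambda$ over $\lambda$-separated sets, and $\sqrt n/2+O(1)$ over all sets with $n$ commodities. Both lower bounds use simplices whose vertices take three values per coordinate (Theorem 4). For fixed rational $\lambda>1$, no constant approximation ratio below $\lambda$ is achievable on $\lambda$-separated polytopes unless P = NP (Theorem 6).

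## 3 Optimal costs

### 3.1 Methodology

We obtain upper bounds by averaging the capacity constraints of a volume routing over random demands. All random vectors have finite support.

**Lemma 1.** *Let $0<\beta\le1$ and $\eta\ge0$, with $l\ge\eta u$. Suppose that for every $h\in[0,1]^K$ there are $\mu,\nu\in\mathbb R_+^K$ with $\mu+\nu=\beta\mathbf 1$ and the following property. For every extreme point $z$ of $\hat{\mathcal D}$, some random $Z\in\mathcal T$ satisfies*
$$\mathbb E\min(Z,h)\ge\mu z,\qquad \mathbb E(Z-h)^+\ge\nu z. \tag{2}$$
*Then $\operatorname{gap}(\mathcal D)\le(1+\eta)/(\beta+\eta)$.*

*Proof.* Let $f$ be as in (1) and feasible for capacities $x$. Put $\rho=(1+\eta)/(\beta+\eta)\ge1$ and
$$\bar y^{k}=\rho(\mu^ky^{1k}+\nu^ky^{2k})+(\rho-1)\eta\,y^{1k}.$$
This is a template because $\rho\beta+(\rho-1)\eta=1$. At an extreme point $z$, the inequality $\eta u^kz^k\le l^k$ and (2) give
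$$l^ky^{1k}+u^kz^k\bar y^{k}\le\rho\big[l^ky^{1k}+u^kz^k(\mu^ky^{1k}+\nu^ky^{2k})\big]\le\rho\,\mathbb Ef^k(Z).$$
Summing over $k$, the routing in $\mathcal F^{\mathtt{VS}}$ with templates $y^1,\bar y$ respects $\rho x$ at every extreme point. Being affine, it respects $\rho x$ on all of $\hat{\mathcal D}$. □

Our explicit lower bounds use the *star network*. Each commodity $k$ has its own source and sink, joined by a *private arc*. There is also one *hub arc* $(o,o')$, with free arcs $(s(k),o)$ and $(o',t(k))$ for all $k$.

**Lemma 2.** *Let $v\in\mathcal T$, $h\in[0,1]^K$ and $0\le c\le u$. In the star network with hub cost 1 and private costs $v^k$,*
$$opt(\mathcal F^{\mathtt{VS}})\ge opt(\mathcal F^{\mathtt{VG}})\ge v\cdot(l+u),$$
$$opt(\mathcal F^{\mathtt V})\le v\cdot(l+u)-\sum_kc^kv^k(1-h^k)+\max_{z\in\mathcal T}c\cdot(z-h)^+.$$

*Proof.* Consider a routing in $\mathcal F^{\mathtt{VG}}$ in which $y^{2k}$ puts flow $\delta^k$ on the hub. A demand with $z^k=1$ requires capacity at least $(1-\delta^k)(l^k+u^k)$ on the private arc of $k$. A demand with $z\ge v$ requires at least $\sum_k\delta^k(l^k+u^k)v^k$ on the hub. Adding the costs proves the first line.

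For the second, use thresholds $h$. Let $y^{1k}$ use the private arc, and let $y^{2k}$ put flow $c^k/u^k$ on the hub. The private arc then needs capacity $l^k+u^k-c^k(1-h^k)$, and the hub carries $c\cdot(z-h)^+$. □

### 3.2 Arbitrary uncertainty sets

One way to turn a volume routing into a routing of $\mathcal F^{\mathtt{VS}}$ is to mix its two templates with coefficients that ignore the network. We show that this method is optimal in the worst case for every uncertainty set. For $h,\alpha,\gamma\in[0,1]^K$, define maps from $\mathcal T$ to $\mathbb R_+^K\times\mathbb R_+^K$ by
$$\Lambda_h(z)=\big(l+u\min(z,h),\ u(z-h)^+\big),$$
$$S_{\alpha,\gamma}(z)=\big(\alpha l+\gamma uz,\ (\mathbf 1-\alpha)l+(\mathbf 1-\gamma)uz\big).$$
They record the volumes sent along the two templates before and after mixing. Let $\mathcal L_h$ be the set of non-negative vectors dominated by a point of $\operatorname{conv}\Lambda_h(\mathcal T)$, and put
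$$\rho(h)=\inf\{\rho>0: S_{\alpha,\gamma}(\mathcal T)\subseteq\rho\mathcal L_h\text{ for some }\alpha,\gamma\in[0,1]^K\}.$$

**Theorem 1.** *For every uncertainty set, $\operatorname{gap}(\mathcal D)=\sup_{h\in[0,1]^K}\rho(h)$.*

*Proof.* $\le$: Let (1) be feasible for $x$, and suppose that $S_{\alpha,\gamma}(\mathcal T)\subseteq\rho\mathcal L_h$. Consider the routing in $\mathcal F^{\mathtt{VS}}$ with templates $\alpha^ky^{1k}+(1-\alpha^k)y^{2k}$ and $\gamma^ky^{1k}+(1-\gamma^k)y^{2k}$. For an arc $a$, put $w=(y^1_a,y^2_a)\ge0$. The old load is $w\cdot\Lambda_h(z)$, so $w$ has scalar product at most $x_a$ with every point of $\mathcal L_h$. The new load is therefore $w\cdot S_{\alpha,\gamma}(z)\le\rho x_a$.

$\ge$: Fix $h$ and $0<\rho<\rho(h)$. We construct a network with $opt(\mathcal F^{\mathtt{VS}})>\rho\,opt(\mathcal F^{\mathtt V})$.

*Step 1: a finite certificate.* Let $X(w)=\max_{z\in\mathcal T}w\cdot\Lambda_h(z)$. For each $(\alpha,\gamma)$, some $S_{\alpha,\gamma}(z)$ lies outside the closed convex set $\rho\operatorname{conv}\Lambda_h(\mathcal T)-\mathbb R_+^{2n}$. Separation gives $w\ge0$ with $w\cdot S_{\alpha,\gamma}(z)>\rho X(w)$. This inequality persists near $(\alpha,\gamma)$. By compactness, finitely many pairs $(w_i,z_i)$, $i=1,\dots,M$, suffice for all $(\alpha,\gamma)$.

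The functions $w_i\cdot S_{\alpha,\gamma}(z_i)-\rho X(w_i)$ are affine in $(\alpha,\gamma)$. By the minimax theorem, some convex combination of them has a positive minimum. Absorbing its weights into the $w_i$, we get
$$\min_{\alpha,\gamma}\sum_i w_i\cdot S_{\alpha,\gamma}(z_i)>\rho\sum_iX(w_i).$$
By continuity and homogeneity, we may take the vectors $w_i=(w_i^1,w_i^2)$ to be integral. Define vectors of $\mathbb R_+^2$ by
$$\tau_i^k=(l^k,\,u^kz_i^k),\qquad \sigma^k=(\sigma_1^k,\sigma_2^k)=\min\Big(\sum_iw_i^{1k}\tau_i^k,\ \sum_iw_i^{2k}\tau_i^k\Big).$$
Minimizing separately over each $\alpha^k$ and $\gamma^k$ turns the inequality into
$$\sum_k(\sigma_1^k+\sigma_2^k)>\rho\sum_iX(w_i). \tag{3}$$

*Step 2: the network.* Let $C$ be the largest entry of the $w_i$, and let $N,W$ be positive integers. A *position* is a pair $q=(j,m)$ with $j\in\{0,\dots,N-1\}^K$ and $m\in\{0,\dots,W+C-1\}^{K\times M}$. Its potential $\pi(q)\in(\mathbb R^2)^K$ has blocks
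$$\pi^k(q)=j^k\sigma^k+\sum_im_i^k\tau_i^k.$$
Let $R$ be the largest coordinate of the vectors $W\sum_i\tau_i^k$, $k\in K$. It does not depend on $N$. The arcs are as follows.

- For each position $q$ and each $i$, there is a *paid arc* $(q,i)$ of cost $1/N$, with two endpoints of its own. Its tail has potential $\pi(q)$ and its head has potential $\pi(q)+(\tau_i^k)_{k\in K}$.
- A free arc leads from an endpoint $v$ to another endpoint $v'$ whenever $\pi(v')\le\pi(v)$.
- A new node $s(k)$ has free arcs to all endpoints with $\pi^k\le(R,R)$. A new node $t(k)$ has free arcs from all endpoints with $\pi^k\ge N\sigma^k$. If $\sigma^k=0$, there is also a free arc $(s(k),t(k))$.

*Step 3: simplified routings are expensive.* Free arcs between endpoints never raise the potential. Hence the vectors $\tau_i^k$ of the paid arcs on any $s(k)$–$t(k)$ path sum to at least $N\sigma^k-(R,R)$. By flow decomposition, every template satisfies
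$$\sum_{q,i}y^k_{(q,i)}\tau_i^k\ge N\sigma^k-(R,R).$$
For a routing in $\mathcal F^{\mathtt{VS}}$, the capacity of $(q,i)$ is at least its load at $z_i$, namely $\sum_k\big(y^{1k}_{(q,i)}l^k+y^{2k}_{(q,i)}u^kz_i^k\big)$. Applying the first coordinate of the last inequality to $y^1$ and the second to $y^2$ gives
$$opt(\mathcal F^{\mathtt{VS}})\ge\sum_k(\sigma_1^k+\sigma_2^k)-2nR/N. \tag{4}$$

*Step 4: a cheap volume routing.* A commodity with $\sigma^k=0$ uses its direct free arc. Fix any other $k$, so that some $w_i^{1k}$ and some $w_i^{2k}$ are positive. Call $(j,m)$ *initial* if $j^k=0$ and all entries of $m$ are below $W$. There are $P=N^{n-1}W^{nM}$ initial positions.

Each initial position defines a walk in $N$ rounds. Round $r\in\{0,\dots,N-1\}$ starts at the initial position with $j^k$ replaced by $r$. Then, for $i=1,\dots,M$ in order, it performs the following move $w_i^{1k}$ times: traverse the arc $(q,i)$ at the current position $q$, and increase $m_i^k$ by one.

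These paid arcs are linked by free arcs. Within a round, the head of each arc has potential at least that of the next position. A complete round raises $\pi^k$ by $\sum_iw_i^{1k}\tau_i^k\ge\sigma^k$ and lowers no other block, so its last head is linked to the first tail of the next round. The first tail of the walk has $\pi^k\le(R,R)$, and the last head has $\pi^k\ge N\sigma^k$. We thus obtain an $s(k)$–$t(k)$ walk.

Let $y^{1k}$ be the average of these $P$ walks. For a traversal of $(q,i)$, the repetition number in $\{1,\dots,w_i^{1k}\}$ determines both the round and the initial position. Therefore $y^{1k}_{(q,i)}\le w_i^{1k}/P$. The same construction with $w^2$ gives $y^{2k}_{(q,i)}\le w_i^{2k}/P$.

With thresholds $h$, the load on $(q,i)$ is at most $X(w_i)/P$. There are $N^n(W+C)^{nM}$ positions, so
$$opt(\mathcal F^{\mathtt V})\le(1+C/W)^{nM}\sum_iX(w_i). \tag{5}$$
Choosing first $W$ and then $N$ large, (3)–(5) give the claim. □

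Multiplying $l^k$ and $u^k$ by a common positive factor rescales the same two coordinates of $\Lambda_h$ and $S_{\alpha,\gamma}$. This gives the following consequence.

**Corollary 1.** *The gap depends only on $\mathcal T$ and on the ratios $l^k/u^k$.*

We next identify the sets for which nothing is lost.

**Theorem 2.** *For an uncertainty set $\mathcal D$, the following are equivalent:*

1. *$opt(\mathcal F^{\mathtt{VS}})=opt(\mathcal F^{\mathtt V})$ on every network;*
2. *$opt(\mathcal F^{\mathtt{VG}})\le opt(\mathcal F^{\mathtt V})$ on the star network, for all non-negative costs;*
3. *every extreme point of $\mathcal T$ lies in $\{0,1\}^K$.*

*Proof.* $3\Rightarrow1$: This is essentially the argument of [14]. Apply Lemma 1 with $\beta=1$, $\eta=0$, $\mu=h$ and $\nu=\mathbf 1-h$, taking for $Z$ a random extreme point of $\mathcal T$ with mean $z$.

$1\Rightarrow2$: This follows from $\mathcal F^{\mathtt{VS}}\subseteq\mathcal F^{\mathtt{VG}}$.

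$2\Rightarrow3$: Suppose that 3 fails. The exposed points of a compact convex set are dense in its extreme points [16, Theorem 18.6]. Hence some $v\in\mathcal T$, with $0<v^k<1$ for some $k$, is the unique maximizer of a linear function $c_0\cdot z$ on $\mathcal T$. Scale $c_0$ so that $c=c_0^+\le u$.

Since $\mathcal T$ is closed downwards, uniqueness forces $v^j=0$ whenever $c_0^j\le0$. In particular, $c^k>0$. For $z\in\mathcal T$, let $z'$ be $z$ with its coordinates outside the support of $c$ set to zero. Then $c\cdot z=c_0\cdot z'\le c\cdot v$, with equality only if $z'=v$. By compactness, there is $\delta>0$ such that $c\cdot z\le c\cdot v-\delta$ whenever $z^k\le v^k/2$.

Take $h=\varepsilon e^k$ with $\varepsilon=\min(v^k/2,\delta/c^k)$. If $z^k\ge\varepsilon$, then $c\cdot(z-h)^+=c\cdot z-c^k\varepsilon$. Otherwise, $c\cdot(z-h)^+\le c\cdot v-\delta$. In both cases the value is at most $c\cdot v-c^k\varepsilon$. Lemma 2 now gives
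$$opt(\mathcal F^{\mathtt V})\le v\cdot(l+u)-c^k\varepsilon(1-v^k)<opt(\mathcal F^{\mathtt{VG}}).\qquad\square$$

Thus, when $\hat{\mathcal D}$ is closed downwards, the sufficient condition of [14] is also necessary.

### 3.3 Fractional budgets

**Example 1.** Let two demands lie in $[0,2]$ and have sum at most 3, so that $\Gamma=3/2$. Take the star network with private costs 3 and hub cost 4. By Lemma 2, with costs scaled by 4, both simplifications cost at least 12. Now send the first unit of each demand on its private arc and the excess on the hub. One unit of capacity on each of these three arcs suffices, at a cost of 10.

This network is the worst one for its budget.

**Theorem 3.** *Let $\Gamma=p+\theta$, where $p\ge1$ is an integer, $0<\theta<1$ and $n\ge p+1$. If $l\ge\eta u$ with $\eta\ge0$, then*
$$\operatorname{gap}(\mathcal D^\Gamma)\le\Big(1-\frac{\theta(1-\theta)}{(1+\eta)\Gamma}\Big)^{-1},$$
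*with equality if $l=\eta u$. In particular, the gap is at most $(1+\sqrt2)/2$, with equality for $\Gamma=\sqrt2$ and $l=0$.*

*Proof.* $\le$: Every vertex of $\hat{\mathcal D}=\mathcal T$ is dominated by a vertex $z$ with $p$ entries equal to 1, one entry equal to $\theta$, and zeros elsewhere. It suffices to verify (2) for such a $z$. Let $J$ be its support. Pick $j\in J$ with probability $1-pz^j/\Gamma$; these numbers are non-negative and sum to one. Let $Z$ equal $\theta$ at $j$, one on $J\setminus\{j\}$, and zero elsewhere.

For $k\in J$ we have $\Pr(Z^k=1)=pz^k/\Gamma$ and $\Pr(Z^k=\theta)=1-pz^k/\Gamma\ge\theta z^k/\Gamma$. Hence (2) holds with
$$\mu^k=\frac{ph^k+\theta\min(\theta,h^k)}{\Gamma},\qquad \nu^k=\frac{p(1-h^k)+\theta(\theta-h^k)^+}{\Gamma}.$$
Their sum is $\beta=(p+\theta^2)/\Gamma=1-\theta(1-\theta)/\Gamma$, and Lemma 1 gives the bound.

$\ge$: By Corollary 1, we may assume $u=\mathbf 1$ and $l=\eta\mathbf 1$. Apply Lemma 2 with $v$ a vertex as above, $c$ the indicator vector of its support $J$, and $h=\theta\mathbf 1$. On $\mathcal T$,
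$$\sum_{k\in J}(z^k-\theta)^+\le p(1-\theta).$$
This is clear if at most $p$ terms are positive. Otherwise the sum is at most $\Gamma-(p+1)\theta=p(1-\theta)$. Therefore $opt(\mathcal F^{\mathtt{VS}})\ge(1+\eta)\Gamma$, while
$$opt(\mathcal F^{\mathtt V})\le(1+\eta)\Gamma-\Gamma(1-\theta)+p(1-\theta)=(1+\eta)\Gamma-\theta(1-\theta).$$

Finally, $\theta(1-\theta)/(p+\theta)$ is largest at $p=1$ and $\theta=\sqrt2-1$, where it equals $3-2\sqrt2$. □

Affine and static routing have equal optimal costs when the uncertainty polytope contains the origin and a positive multiple of every unit vector [15]; see also [14, Proposition 2]. So for $l=0$, Theorem 3 also gives the exact worst-case advantage of volume routing over affine routing on $\mathcal D^\Gamma$.

### 3.4 A third demand level

Two values per coordinate on the vertices imply that there is no loss. Three values already allow the largest possible gap, up to an additive constant.

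**Theorem 4.** *The following hold.*

1. *If $\mathcal D$ is $\lambda$-separated, then $\operatorname{gap}(\mathcal D)\le\lambda$.*
2. *Every uncertainty set satisfies $\operatorname{gap}(\mathcal D)\le(3+\sqrt{n+1})/2$.*
3. *For $0<\beta<1$, the simplex with vertices $0$ and $\beta\mathbf 1+(1-\beta)e^k$, $k\in K$, is $(1/\beta)$-separated and has gap at least*
$$\frac{1+(n-1)\beta}{1+(n-1)\beta^2}.$$
*This tends to $1/\beta$ as $n\to\infty$, and equals $(1+\sqrt n)/2$ for $\beta=1/(1+\sqrt n)$.*

*Proof.* For the first two parts, we use Lemma 1 with $\eta=0$, $\mu^k=\min(\beta,h^k)$ and $\nu^k=(\beta-h^k)^+$.

1. Take $\beta=1/\lambda$. Let $Z$ equal $\beta$ on the support of $z$ and zero elsewhere. Then $Z\le z$, so $Z\in\mathcal T$, and (2) holds.

2. Take $\beta=2/(3+\sqrt{n+1})$, so that $\beta<1/2$ and $(1-\beta)(1-2\beta)/n=\beta^2/4$. Let $Z=z$ with probability $\beta$. For each $k$, let $Z=\beta z+(1-\beta)e^k$ with probability $(1-\beta)/n$. Since $Z\ge\beta z$, the first inequality of (2) holds. The second is trivial if $h^k\ge\beta$. Otherwise,
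$$\mathbb E(Z^k-h^k)^+\ge\beta(z^k-h^k)^++\frac{\beta^2}{4}\ge(\beta-h^k)\big[(z^k-h^k)^++h^k\big]\ge\nu^kz^k.$$

3. Here $l=0$ and $u=\mathbf 1$. Apply Lemma 2 with $c=\mathbf 1$, $h=\beta\mathbf 1$, and $v$ the average of the non-zero vertices. Then $v\cdot\mathbf 1=1+(n-1)\beta$. The function $\sum_k(z^k-\beta)^+$ is convex and non-decreasing, and is at most $1-\beta$ at every vertex, hence on $\mathcal T$. Thus $opt(\mathcal F^{\mathtt V})\le\beta\,v\cdot\mathbf 1+1-\beta=1+(n-1)\beta^2$. □

For $\beta=1/2$, this simplex has the same $l$, $u$ and $\mathcal T$ as $\{d:\sum_k|2d^k-1|\le1\}$. So if downward deviations are allowed in the Bertsimas–Sim polytope, the gap can approach 2 even with a budget of one.

## 4 Hardness of improving on the simplified routings

### 4.1 Every fractional budget above one is hard

For integer $\Gamma$, $RND(\mathcal F^{\mathtt V})$ is polynomial on $\mathcal D^\Gamma$ by [14, 19]. For any fixed $\Gamma$, dynamic routing is also polynomial, because $\mathcal D^\Gamma$ has polynomially many vertices. Poss [14, Section 5] suggests that volume routing is computationally harder than dynamic routing. The next theorem proves this for fixed fractional budgets, unless P = NP.

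**Theorem 5.** *Fix a rational non-integer $\Gamma>1$. Then $RND(\mathcal F^{\mathtt V})$ is NP-hard on $\mathcal D^\Gamma$, even when all demands have the same range. It has no polynomial-time approximation scheme unless P = NP.*

*Proof.* Write $\Gamma=p+\theta$ as before, and put $L=1/(1-\theta)$ and $\omega=(1+\theta)/(1-\theta)$. Every demand ranges over $[L,L+1]$. We reduce from vertex cover in a graph $(U,E)$, whose edges we orient arbitrarily.

*Construction.* A *meter* is an arc with two endpoints of its own, together with some auxiliary commodities from its tail to its head. It has *level* $0$, $\theta$ or $1$ when the number of these commodities is $p+1$, $p$ or $0$, respectively.

Each vertex $i\in U$ has a meter of cost 1 and level $\theta$. Each edge $k=(i,j)$ has nodes $k_0,\dots,k_4$ and a commodity from $k_0$ to $k_4$. Stage $r\in\{1,2,3,4\}$ of $k$ consists of the two meters in the table. Free arcs lead from $k_{r-1}$ to their tails, and from their heads to $k_r$. Meters other than vertex meters are private to $k$.

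| Stage | First meter | Second meter |
|---|---|---|
| 1 | cost $2$, level $1$ | cost $2+\theta/L$, level $0$ |
| 2 | cost $\omega\theta$, level $1$ | cost $\omega$, level $\theta$ |
| 3 | meter of vertex $i$ | cost $2$, level $0$ |
| 4 | meter of vertex $j$ | cost $\theta$, level $1$ |

Every $k_0$–$k_4$ path starts with meters of stages 1, 2 and 3 of $k$, and ends with a meter of stage 4. These four meters also form a path by themselves. After decomposing templates and dropping cycles, we may therefore assume that each template of $k$ uses only such four-meter paths. Likewise, each auxiliary commodity uses only its meter, which is the sole arc leaving its source.

*Capacity of a meter.* Let $\varphi_k(z^k)$ be the flow of edge commodity $k$ on a given meter. It is non-decreasing and 1-Lipschitz. Moving budget from an edge commodity to an auxiliary commodity of the meter thus never lowers the load. Up to a constant independent of the routing, a private meter of level $s$ therefore needs capacity $\varphi_k(s)$. Similarly, the meter of vertex $i$ needs
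$$\max\Big\{\sum_k\varphi_k(z^k): z\ge0,\ \sum_kz^k\le\theta\Big\}=:\sum_k\varphi_k(0)+\zeta_i,$$
where the sums run over edge commodities. Note that $\zeta_i\ge\varphi_k(\theta)-\varphi_k(0)\ge0$ for each $k$, and that $\zeta_i\le\theta$.

*Charge of an edge.* We charge to $k=(i,j)$ the non-constant cost of its private meters and its terms $\varphi_k(0)$ on the two vertex meters. Let $h\in[0,1]$ be its threshold. If its two templates put flows $a$ and $b$ on a meter, then
$$\varphi_k(s)=a\big(L+\min(s,h)\big)+b(s-h)^+.$$
In stages 1 and 2, each template can choose its cheaper meter. The minimum charges of these stages are
$$2L+\min(2h,\theta)\qquad\text{and}\qquad \omega\theta(L+h)+\omega(\theta-h)^+.$$
For stage 2, we used $\theta(L+h)\le L+\min(\theta,h)$ and $(\theta-h)^+\le\theta(1-h)$.

In stage 3, let $a,b$ be the flows on the meter of $i$. The charge is $L+r_k$, where $r_k=(1-a)L\ge0$. Since $\zeta_i\ge a\min(\theta,h)$ and $L\ge1$,
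$$r_k+\zeta_i\ge\min(\theta,h). \tag{6}$$
In stage 4, let $a',b'$ be the flows on the meter of $j$. The charge is $\theta(L+h)+r'_k$, where
$$r_k'=a'(1-\theta h)+\theta(1-b')(1-h)\ge(1-b')(\theta-h)^+.$$
Since $\zeta_j\ge b'(\theta-h)^+$,
$$r_k'+\zeta_j\ge(\theta-h)^+. \tag{7}$$

Adding up, the total cost is at least
$$C_0+\sum_{k\in E}\big(\psi(h^k)+r_k+r_k'\big)+\sum_{i\in U}\zeta_i, \tag{8}$$
with equality for minimal capacities and optimal choices in stages 1 and 2. Here $C_0=O(|U|+|E|)$ is an explicit rational number independent of the routing, and
$$\psi(h)=\min(2h,\theta)+(\omega+1)\theta h-\omega\min(h,\theta).$$
Since $(\omega+1)\theta-\omega=-1$, we have $\psi(h)=\min(h,\theta-h)$ on $[0,\theta]$, and $\psi\ge0$ on $[\theta,1]$.

*From a routing to a cover.* Assign $k=(i,j)$ to $i$ if $h^k\ge\theta/2$, and to $j$ otherwise. In the first case, (6) gives $\psi(h^k)+r_k+\zeta_i\ge\theta$. In the second, (7) gives $\psi(h^k)+r_k'+\zeta_j\ge\theta$. The vertices that receive an edge form a cover $Q$. Choose one assigned edge for each vertex of $Q$. These edges are distinct, so (8) is at least $C_0+\theta|Q|$.

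*From a cover to a routing.* Given a cover $Q$, let $k=(i,j)$ have threshold $\theta$ if $i\in Q$, and $0$ otherwise. Take $(a,b)=(1,0)$ and $(a',b')=(0,1)$. Then $\psi(h^k)=r_k=r'_k=0$.

At a vertex outside $Q$, outgoing edges have threshold $0$ and use its meter only with their first template. Incoming edges have threshold $\theta$ and use it only with their second template. All these flows are constant on $[0,\theta]$, so $\zeta$ vanishes at that vertex. The total cost is thus at most $C_0+\theta|Q|$.

We conclude that $opt(\mathcal F^{\mathtt V})=C_0+\theta\,\mathrm{vc}$, where $\mathrm{vc}$ is the minimum size of a vertex cover. This proves NP-hardness. On bounded-degree graphs without isolated vertices, $C_0=O(\mathrm{vc})$. Vertex cover is APX-hard on such graphs [13], which gives the last statement. □

### 4.2 The simplification is an optimal approximation algorithm

By Theorem 4, solving $RND(\mathcal F^{\mathtt{VS}})$ is a polynomial-time $\lambda$-approximation for $RND(\mathcal F^{\mathtt V})$ on $\lambda$-separated polytopes given by linear inequalities.

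**Theorem 6.** *Fix a rational $\lambda>1$ and $0<\varepsilon\le\lambda-1$. It is NP-hard to approximate $opt(\mathcal F^{\mathtt V})$ within $\lambda-\varepsilon$ on star networks with $\lambda$-separated polytopes given by linear inequalities. For $\lambda=2$, this holds for polytopes with vertices in $\{0,\frac12,1\}^K$.*

*Proof.* We use the theorem of Feige and Kilian [8], as derandomized by Zuckerman [20]. For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with chromatic number at most $N^\delta$ from those with independence number at most $N^\delta$.

Put $\beta=1/\lambda$. Fix an integer $q\ge2$ with $1/(\beta+1/q)>\lambda-\varepsilon$, and take $\delta=1/(2q)$. Given a graph $(U,E)$ on $N$ vertices, let $c=\lfloor N^\delta\rfloor$ and $K=U\cup\{0\}$. Define $\mathcal D$ by the $O(N^q)$ inequalities
$$0\le d^0\le1,\qquad \beta d^0\le d^i\le d^0\quad(i\in U),$$
$$\sum_{i\in Q}d^i\le\big(1+(q-1)\beta\big)d^0\quad(Q\text{ a clique of size }q).$$
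For each independent set $I$, the vector $d_I$ equal to 1 on $I\cup\{0\}$ and to $\beta$ elsewhere belongs to $\mathcal D$. Thus $l=0$ and $u=\mathbf 1$. All constraints except $d^0\le1$ are homogeneous, so every non-zero vertex has $d^0=1$. Hence $\mathcal D$ is $\lambda$-separated. In the star network, give the hub cost $c$, the private arc of commodity $0$ cost zero, and the other private arcs cost one.

Suppose that the graph is $c$-colourable. For each colour class $I$, routing $d_I$ requires $x_{\mathrm{hub}}\ge\sum_{i\in I}(1-x_i)$, where $x_i$ is the private capacity of $i$. Summing over the classes gives $c\,x_{\mathrm{hub}}+\sum_{i\in U}x_i\ge N$. So every routing costs at least $N$.

Suppose instead that the independence number is at most $c$. Route commodity $0$ privately. Route every other demand privately up to $\beta+1/q$, and send its excess through the hub. For any $d\in\mathcal D$, the vertices above the threshold contain no clique of size $q$ and no independent set of size $c+1$. By the Erdős–Szekeres bound on Ramsey numbers, there are fewer than $\binom{c+q-1}{q-1}\le(c+1)^{q-1}$ of them. Hence
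$$opt(\mathcal F^{\mathtt V})\le(\beta+1/q)N+(c+1)^q=(\beta+1/q)N+O(\sqrt N).$$
For large $N$, a $(\lambda-\varepsilon)$-approximation distinguishes the two cases.

For the last statement, take $\delta=1/4$, $K=U$ and
$$\mathcal D=\{d\in[0,1]^U: d^i+d^j\le1\text{ for all }\{i,j\}\in E\}.$$
This polytope is half-integral [11]. In the first case, the indicator vectors of the colour classes again force cost $N$. In the second, use threshold $1/2$. The vertices above it form an independent set, so the cost is at most $N/2+c^2\le N/2+\sqrt N$. □

## 5 Concluding remarks

In directed networks, fixing the thresholds at the minimum demands is always lossless exactly when the normalized downward closure of the uncertainty set is a 0/1 polytope. For budgeted uncertainty, dropping integrality of the budget has a limited effect on cost: optimal thresholds save at most a fraction $3-2\sqrt2\approx17.2\%$, and at most $1/(4\Gamma)$. It nevertheless turns a polynomial problem into an NP-hard one.

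Our lower bounds use directed networks, and we do not determine the corresponding constants for undirected ones. The largest gap with $n$ commodities lies between $(1+\sqrt n)/2$ and $(3+\sqrt{n+1})/2$; its exact value remains open.

## References

[1] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. On the approximability of robust network design. arXiv:2009.12291, 2020.

[2] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. Approximability of robust network design: the directed case. In *STACS 2022*, LIPIcs 219, article 6.

[3] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. In *STOC 2003*.

[4] W. Ben-Ameur and H. Kerivin. Routing of uncertain traffic demands. *Optimization and Engineering*, 6:283–313, 2005.

[5] A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. arXiv:1801.06751, 2018.

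[6] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[7] C. Chekuri, G. Oriolo, M. G. Scutellà, and F. B. Shepherd. Hardness of robust network design. *Networks*, 50(1):50–54, 2007.

[8] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2):187–199, 1998.

[9] A. Georghiou, W. Wiesemann, and D. Kuhn. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming*, 152:301–338, 2015.

[10] S. Mattia and M. Poss. Efficient approaches for the robust network loading problem. Optimization Online, 2014.

[11] G. L. Nemhauser and L. E. Trotter. Properties of vertex packing and independence system polyhedra. *Mathematical Programming*, 6:48–61, 1974.

[12] A. Ouorou and J.-P. Vial. A model for robust capacity planning for telecommunications networks under demand uncertainty. In *DRCN 2007*.

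[13] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[14] M. Poss. A comparison of routing sets for robust network design. Optimization Online, 2011. Revised version in *Optimization Letters*, 8(5):1619–1635, 2014. Statement and section numbers refer to the 2011 version.

[15] M. Poss and C. Raack. Affine recourse for the robust network design problem: between static and dynamic routing. *Networks*, 61(2):180–198, 2013.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] S. Thomä, M. Schiffer, and W. Wiesemann. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295, 2024.

[18] S. Thomä, G. Walther, and M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403, 2022.

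[19] M. Żotkiewicz and W. Ben-Ameur. Volume-oriented routing and its modifications. *Telecommunication Systems*, 52(2):935–945, 2013. Earlier version in *NETWORKS 2010*.

[20] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
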